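# Which Phase Finds the Well-founded Model? Random Consistent Hybrid MKNF Rule Bases with Classically Negated Facts

Claude

*Autonomous unpublished manuscript*

**Abstract.** A consistent hybrid MKNF knowledge base with classical negation need not have a well-founded model. The procedure of Sheela, Rey and De Grancey looks for one by fixpoint iteration, then unit propagation, then exhaustive search. We determine how often each step is needed for random ground knowledge bases, conditioned on consistency. They have $n$ atoms, an empty ontology, each rule $\mathbf K a\leftarrow\mathbf{not}\,b$ with probability $c/n$, and facts $\mathbf K\neg a$ for a fraction $\kappa$ of the atoms. For all fixed $c>0$ and $0<\kappa<1$, the well-founded model exists with probability tending to one. For $c>e$, two thresholds in $\kappa$ separate three regimes, according to which step decides all but boundedly many atoms. Away from these thresholds, we give an explicit formula for the limiting probability that the procedure stops at each step.

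## 1 Introduction

Hybrid MKNF combines a Description Logic ontology with nonmonotonic rules [10]. Its three-valued semantics answers queries from the least informative model, called the well-founded model [8]. Sheela, Rey and De Grancey [12] admit classical negation in the rules, so that one can record that a statement is known to be false. Such a record can affect many other atoms. Consider the rules

$$\mathbf K\,\mathsf{closed}\leftarrow\mathbf{not}\,\mathsf{inspected},\qquad \mathbf K\,\mathsf{inspected}\leftarrow\mathbf{not}\,\mathsf{delayed},\qquad \mathbf K\,\mathsf{delayed}\leftarrow\mathbf{not}\,\mathsf{inspected}.$$

Their well-founded model leaves all three atoms undefined. If we add the fact $\mathbf K\neg\mathsf{closed}$, the first rule has a false head and needs a false body. Hence $\mathbf K\,\mathsf{inspected}$ becomes true and $\mathbf K\,\mathsf{delayed}$ becomes false.

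Because information can pass from heads to bodies, the well-founded model may fail to exist, and deciding its existence is intractable [9]. The procedure of [12] therefore has three phases, the last of which takes exponential time. Its authors remark informally that the first phase finds the model "in most cases" where it exists [12, Section 4.1]. This suggests a question that appears not to have been studied: *how often does a consistent knowledge base have a well-founded model, and which phase finds it?*

We answer it for the linear model of random programs [15], extended with a linear number of classically negated facts. The contributions are the following.

- (i) At every fixed positive density of rules and of negated facts, almost all consistent knowledge bases of this kind have a well-founded model, and it leaves boundedly many atoms undefined (Section 3).
- (ii) Except on two critical curves, we compute the limiting probability that each phase is the last one needed (Section 4).
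- (iii) The curves divide the parameters into three regions. In one of them, unit propagation reduces an exponential search to a bounded one. In another, the first two phases almost always fail although the model exists (Section 4).

### 1.1 Stable partitions

We use the notation of [12]. For a ground knowledge base, $\mathsf{EKA}$ is the set of its modal atoms $\mathbf K\xi$, where $\xi$ is a literal with complement $\bar\xi$. For $S\subseteq\mathsf{EKA}$, the theory $\mathsf{OB}_S$ consists of the ontology and the literals of $S$. All our rules are facts or have the form $\mathbf K\xi\leftarrow\mathbf{not}\,\eta$. We call $\mathbf K\eta$ the *body atom* of such a rule.

Let $T^S(X)$ consist of the facts, the heads of rules whose body atom is in $S$, and all $\mathbf K\xi\in\mathsf{EKA}$ with $\mathsf{OB}_X\models\xi$. Let $\Gamma(S)$ be the least fixpoint of $T^S$. A pair $(T,F)$ of disjoint subsets of $\mathsf{EKA}$ is a *stable partition* iff

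$$T=\Gamma(F),\qquad \mathsf{EKA}\setminus F=\Gamma(\mathsf{EKA}\setminus T),\qquad \mathsf{OB}_{\Gamma(\mathsf{EKA}\setminus T)}\text{ is satisfiable}.\tag{1}$$

This is [12, Proposition 3.2]. The operator $\Gamma'$ used there agrees with $\Gamma$ under the third condition.

Stable partitions represent the three-valued MKNF models, and the knowledge base is *consistent* if it has one. A stable partition contained componentwise in all others is the *well-founded partition*. It represents the well-founded model.

### 1.2 The three phases

Given a pair $(X,Y)$, a *support* of $\xi$ is a set $R$ of rules that is minimal with $\mathsf{head}(R)\cup\mathsf{OB}_X\models\xi$, and for which $\mathsf{head}(R)\cup\mathsf{OB}_X\cup\{\bar\eta\}$ is satisfiable whenever $\mathbf K\eta\in Y$. The atom $\mathbf K\xi$ is *unfounded* if $\mathsf{OB}_X\models\bar\xi$, or if every support of $\xi$ contains a rule whose body atom is in $X$. On our rules, the procedure of [12] works as follows.

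- **Phase 1** starts from $(\emptyset,\emptyset)$. It repeatedly replaces $X$ by $T^Y(X)$ and $Y$ by the unfounded atoms, until it reaches a fixpoint $(T_\omega,F_\omega)$.
- **Phase 2** repeats this iteration with one more inference. If $\mathsf{OB}_{T_\omega\cup X}$ entails the complement of the head of a rule, and the body atom lies outside $T_\omega\cup X\cup F_\omega\cup Y$, then the body atom is made true.
- **Phase 3** tests all $3^{|U|}$ assignments to the set $U$ of atoms that Phase 2 leaves undefined.

The procedure stops after Phase 1 or Phase 2 if the fixpoint of that phase is stable.

## 2 Random Knowledge Bases with Classical Negation

Fix $c>0$ and $0<\kappa<1$. Put $p=c/n$, $q=1-p$, $k=\lceil\kappa n\rceil$ and $N=\{1,\dots,k\}$.

**Definition 2.1.** Let $G$ be the random digraph on $\{1,\dots,n\}$ in which each arc, including each loop, is present independently with probability $p$. Its knowledge base has an empty ontology and the rules

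$$\mathbf K a_v\leftarrow\mathbf{not}\,a_w\quad(v\to w\text{ in }G),\qquad\qquad \mathbf K\neg a_v\leftarrow\quad(v\in N).$$

All $\mathbf K a_v$ count as modal atoms. A *random consistent knowledge base* is this knowledge base conditioned on being consistent.

Consistent knowledge bases of this form with the same number of rules are thus equally likely. Limits are taken as $n\to\infty$, and *whp* means with probability tending to one.

A *labelling* $\sigma$ gives each vertex one of the values $\mathbf f<\mathbf u<\mathbf t$. It represents the partition in which $\mathbf K a_v$ has value $\sigma(v)$ and all facts are true. Write $\sigma\sqsubseteq\sigma'$ if $\sigma'$ agrees with $\sigma$ wherever $\sigma$ is not $\mathbf u$. The operator

$$\Psi(\sigma)(v)=\max\{\neg\sigma(w):v\to w\},\qquad \max\emptyset=\mathbf f,$$

is monotone for $\sqsubseteq$. Here $\neg$ exchanges $\mathbf t$ and $\mathbf f$ and fixes $\mathbf u$.

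**Lemma 2.1.** The stable partitions are those represented by labellings $\sigma$ that satisfy $\Psi(\sigma)=\sigma$ and are false on $N$.

*Proof.* See Appendix B.1.

We call these labellings *stable*. The results involve four constants.

**Definition 2.2.** Let $\lambda e^\lambda=c$. Define $x\in(\lambda,c)$, $\rho$, $m$ and $\zeta\in(0,1)$ by

$$\rho=\frac{c-x}{e^x-1},\qquad m=\rho e^{\rho-x},\qquad x-m=c\kappa,\qquad \zeta e^{-\zeta}=me^{-\rho}.\tag{2}$$

As $x$ increases from $\lambda$ to $c$, both $\rho$ and $m$ decrease from $\lambda$ to $0$, so $x-m$ increases from $0$ to $c$. Thus $x$ is unique and $0<m<\rho<\lambda<x$. The number $\zeta$ exists because $me^{-\rho}<me^{-m}\le 1/e$.

## 3 Three-valued Models of a Random Knowledge Base

### 3.1 Stable Partitions

Let $Z$ be the number of stable labellings of $G$. We first study the *planted* distribution on pairs,

$$\Pr{}^*(G,\sigma)=\Pr(G)\cdot\mathbf 1[\sigma\text{ is stable in }G]\,/\,\mathbb EZ .$$

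**Proposition 3.1.** Under $\Pr^*$, the fraction of vertices that are not true in $\sigma$ tends to $b=x/c$ in probability. The probability that $\sigma$ has exactly $j$ undefined vertices tends to

$$(1-\zeta)\,\frac{j^j}{j!}\,(me^{-\rho})^j\qquad(j\ge0,\ 0^0=1),$$

and these limits sum to one.

*Proof.* See Appendix B.2.

For a consistent $G$, define the *consensus* $\mu$ as follows: $\mu(v)$ is the common value of $v$ if all stable labellings agree there, and $\mathbf u$ otherwise. Let $D=\mu^{-1}(\mathbf u)$. A set of vertices is *dense* if it spans more arcs than it has vertices.

**Proposition 3.2.** Under $\Pr^*$, the size of $D$ is bounded in probability. For each fixed $L$, whp no set of at most $L$ vertices is dense.

*Proof.* See Appendix B.3.

The planted distribution weights each graph by $Z$. We remove this bias by counting labellings with signs. Suppose that every undefined vertex of $\sigma$ has exactly one undefined out-neighbour. These arcs define a map, and we put $\operatorname{sgn}\sigma=(-1)^\ell$, where $\ell$ is the number of its cycles of even length. In all other cases $\operatorname{sgn}\sigma=0$. A total labelling has sign $1$.

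**Lemma 3.1.** Let $G$ be consistent, with no dense set of at most $|D|+1$ vertices. Then $\mu$ represents the well-founded partition, and the signs of the stable labellings sum to $1$.

*Proof.* See Appendix B.4.

### 3.2 Well-founded Model

**Theorem 3.1.** For all $c>0$ and $0<\kappa<1$, a random consistent knowledge base has a well-founded partition whp. The number of atoms undefined in it is bounded in probability. Moreover,

$$\Pr[G\text{ is consistent}]=(1-\zeta^2+o(1))\,\mathbb EZ.\tag{3}$$

*Proof.* See Appendix B.5.

Consequently, the limits below are the same if one conditions on the existence of the well-founded partition instead of on consistency.

## 4 Computation of the Well-founded Partition

### 4.1 Phases 1 and 2: Fixpoint Iteration and Unit Propagation

Let $G$ be consistent, and let $W$ be the set of out-neighbours of vertices in $N$. Let $\Psi_1$ agree with $\Psi$, except that it always gives $\mathbf f$ on $N$. Let $\Psi_2$ agree with $\Psi_1$, except that it always gives $\mathbf t$ on $W$. Write $\tau_i$ for the least fixpoint of $\Psi_i$ and $U_i$ for its set of undefined vertices.

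**Lemma 4.1.** For a consistent $G$ and $i\in\{1,2\}$, the fixpoint of Phase $i$ is represented by $\tau_i$. The procedure returns the well-founded partition by the end of Phase $i$ iff $\tau_i$ is stable.

*Proof.* See Appendix B.6.

The two phases are governed by the same function, with different parameters. Put

$$r_1=\rho,\qquad r_2=\rho e^{-c\kappa},\qquad g_r(s)=1-e^{-r(e^s-1)},\qquad \Lambda_i=m\,\sup_{s>0}\frac{g_{r_i}(s)}{s}.$$

**Theorem 4.1.** Let $c>0$, $0<\kappa<1$ and $i\in\{1,2\}$. For a random consistent knowledge base, let $P_i(n)$ be the probability that the procedure returns the well-founded partition by the end of Phase $i$.

(a) If $\Lambda_i<1$, then $|U_i|$ is bounded in probability and

$$P_i(n)\longrightarrow\frac{1-m\,r_i}{1-\zeta^2}\in(0,1).$$

(b) If $\Lambda_i>1$, then $P_i(n)\to0$. Let $s_i>0$ be the largest solution of $m\,g_{r_i}(s)=s$. Then, in probability,

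$$\frac{|U_i|}{n}\longrightarrow\frac{s_i+r_i(e^{s_i}-1)}{c}.$$

*Proof.* See Appendix B.7.

### 4.2 Phase 3: Guess-and-Check

**Corollary 4.1.** If $c\le e$, then $\Lambda_2<\Lambda_1<1$ for every $\kappa$. If $c>e$, there are thresholds $0<\kappa_2<\kappa_1<1$ such that a random consistent knowledge base behaves as follows.

| Fraction of negated facts | Undefined after Phase 1 | Undefined after Phase 2 | Candidates in Phase 3 |
|---|---|---|---|
| $\kappa>\kappa_1$ | bounded | bounded | bounded |
| $\kappa_2<\kappa<\kappa_1$ | $\Theta(n)$ | bounded | bounded |
| $\kappa<\kappa_2$ | $\Theta(n)$ | $\Theta(n)$ | $3^{\Theta(n)}$ |

Here "bounded" means bounded in probability, and the other entries hold whp. Explicitly, $\kappa_1=(y+2\ln y-1/y)/c$, where $y>1$ solves $y^3e^y+2\ln y=c$. The limit of $P_1$ tends to zero as $\kappa\downarrow\kappa_1$, whereas the limit of $P_2$ jumps at $\kappa_2$.

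*Proof.* See Appendix B.8.

**Example 4.1.** For $c=6$, numerical evaluation gives $\kappa_2\approx0.06$ and $\kappa_1\approx0.12$. The rounded limiting probabilities of stopping in each phase are as follows.

| $\kappa$ | Phase 1 | Phase 2 | Phase 3 |
|---|---|---|---|
| 0.05 | 0 | 0 | 1 |
| 0.10 | 0 | 0.44 | 0.56 |
| 0.20 | 0.55 | 0.35 | 0.10 |
| 0.30 | 0.90 | 0.09 | 0.01 |

Even when $\Lambda_2<1$, Phase 3 is reached with positive limiting probability. In that region it can be avoided by two backward inferences familiar from answer set solvers [13]:

- (B1) If $v$ is false, make all its out-neighbours true.
- (B2) If $v$ is true and exactly one of its out-neighbours is not true, make that one false.

**Proposition 4.1.** If $\Lambda_2<1$, then for a random consistent knowledge base, closing $\tau_2$ under $\Psi$, (B1) and (B2) gives the well-founded partition whp.

*Proof.* See Appendix B.9.

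## 5 Discussion and Related Works

Earlier analyses of these operators concern soundness and worst-case complexity [6, 8, 9, 12]. The closest probabilistic work is by Wang, Wen and Mu [15], who introduced the linear model.

| Aspect | This paper | [9, 12] | [15] |
|---|---|---|---|
| Instances | random, consistent | arbitrary | random, unconditioned |
| Classical conflicts | linearly many negated facts | arbitrary | none |
| Models | three-valued | three-valued | total |
| Results | limiting probabilities, thresholds | algorithms, worst-case bounds | expected number of models |

The constant $e$ is known from the Karp–Sipser algorithm [7] and from draws in games on Poisson trees [5]. Random argumentation frameworks are studied in [4]. These works do not consider the least three-valued model under classical constraints, or the effect of unit propagation on finding it.

Several of our tools are established ones. Planting is standard for random constraint problems [1], and random CNF formulas conditioned on satisfiability are studied in [2]. The threshold construction in Appendix B.7 follows an idea of Sellke [11]. The signed count of Lemma 3.1 works like an Euler characteristic. It gives the exact constant in (3), which turns planted probabilities into conditional ones.

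Our results concern an empty ontology and rules with at most one body literal, and they make no prediction about engineered knowledge bases. The cases $\Lambda_i=1$ of Theorem 4.1 are not covered. The exponential cost in Corollary 4.1 is that of the procedure of [12], and is not a lower bound for other algorithms.

## 6 Conclusion and Future Work

In the model studied here, consistency almost always implies that the well-founded model exists. Whether the first phase usually finds it depends on the two densities, and each of the three phases has a region in which it settles all but boundedly many atoms. Natural next steps are to allow random rules with classically negated heads, and to determine whether any polynomial-time algorithm succeeds throughout the region $\kappa<\kappa_2$.

## A Examples

In each example $N=\{1\}$.

**Example A.1 (Phase 2).** Take the arcs $1\to2$ and $2\leftrightarrow3$. Phase 1 leaves $2$ and $3$ undefined. Phase 2 makes $2$ true and then $3$ false, which is stable.

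**Example A.2 (Phase 3).** Take $1\to2\to3$ and $3\leftrightarrow4$. Phase 2 makes $2$ true but leaves $3$ and $4$ undefined. The only stable labelling has $3$ false and $4$ true. It is found by Phase 3, or by (B2) followed by $\Psi$.

**Example A.3 (No well-founded model).** Add $2\to5$ and $5\leftrightarrow6$ to Example A.2. One of $3$ and $5$ must be false, but neither is forced. The set $\{2,\dots,6\}$ is dense, as Lemma 3.1 leads one to expect.

**Example A.4 (Signs).** Add a disjoint cycle $4\leftrightarrow5$ to Example A.1. There are two total stable labellings, each of sign $1$. The well-founded one leaves $4$ and $5$ undefined and has sign $-1$.

## B Proofs

### B.1 Proof of Lemma 2.1

Each $\mathsf{OB}_S$ is a set of literals. If it contains no complementary pair, it is satisfiable and entails no further literal.

Let $\mathsf{Hd}(S)$ consist of the facts and the heads of rules with body atom in $S$. If $\mathsf{Hd}(S)$ contains some $\mathbf K a_v$ with $v\in N$, then $\mathsf{OB}_{\Gamma(S)}$ is unsatisfiable. Otherwise it is satisfiable and $\Gamma(S)=\mathsf{Hd}(S)$.

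Since $F\subseteq\mathsf{EKA}\setminus T$, condition (1) therefore says that $T=\mathsf{Hd}(F)$, that $\mathsf{EKA}\setminus F=\mathsf{Hd}(\mathsf{EKA}\setminus T)$, and that $\mathbf K a_v\in F$ for all $v\in N$. This is the claim. ∎

### B.2 Proof of Proposition 3.1

Let $E_{h,j}$ be the expected number of stable labellings with $h$ non-true vertices, of which $j$ are undefined. The out-neighbourhoods are independent, so

$$E_{h,j}=q^{kh}\cdot\frac{(n-k)!}{(h-j-k)!\,j!\,(n-h)!}\,(q^h)^{h-j-k}\,(q^{h-j}-q^h)^j\,(1-q^{h-j})^{n-h}.$$

Everything after $q^{kh}$ is a multinomial probability. Hence

$$E_{h,j}\le q^{kh}.\tag{4}$$

*Total labellings.* By Stirling's formula, $E_{h,0}=\exp(n\psi(h/n)+o(n))$ uniformly in $h$, where

$$\psi(t)=-c\kappa t-(1-\kappa)\,\mathrm{KL}\Big(\frac{t-\kappa}{1-\kappa}\,\Big\|\,e^{-ct}\Big)$$

and $\mathrm{KL}$ is the binary relative entropy. Put $m(t)=c(t-\kappa)$ and $\rho(t)=c(1-t)/(e^{ct}-1)$, so that $m(b)=m$ and $\rho(b)=\rho$. Differentiation gives

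$$\psi'(t)=\rho(t)-ct+\ln\frac{\rho(t)}{m(t)}.$$

This is strictly decreasing, and it vanishes at $b$ by (2). Thus $b$ is the unique maximizer of $\psi$.

*Partial labellings.* With $\eta=q^{-j}-1$ and $h<n$,

$$\frac{E_{h,j}}{E_{h,0}}=\binom{h-k}{j}\eta^j\Big(1-\frac{\eta}{q^{-h}-1}\Big)^{n-h}\le\theta_h^{\,j}\,\frac{y^je^{-y}}{j!}\le\theta_h^{\,j},\tag{5}$$

where

$$y=\frac{(n-h)\eta}{q^{-h}-1},\qquad \theta_h=\frac{(h-k)(q^{-h}-1)}{n-h}.$$

The number $\theta_h$ increases with $h$, and it tends to $m(t)/\rho(t)$ when $h/n\to t$.

Since $m<\rho$, there is $b_0\in(b,1)$ with $m(b_0)=\rho(b_0)$. This equation says that $(b_0-\kappa)/(1-\kappa)=e^{-cb_0}$, so $-c\kappa b_0=\psi(b_0)<\psi(b)$. Choose $b_1\in(b,b_0)$ with $-c\kappa b_1<\psi(b)$.

By (4), the terms with $h>b_1n$ form an exponentially small fraction of $\mathbb EZ$. For $h\le b_1n$ and large $n$, we have $\theta_h\le\theta$ for a constant $\theta<1$. By (5), the terms with $|h/n-b|>\varepsilon$ are then also exponentially negligible, for each $\varepsilon>0$. This proves the first assertion.

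For fixed $j$ and $h=bn+o(n)$, the ratio in (5) tends to $(mj)^je^{-\rho j}/j!$, and it is dominated by $\theta^j$. The remaining assertions follow from the first of the tree function identities [3]

$$\sum_{j\ge0}\frac{j^j}{j!}z^j=\frac1{1-\zeta},\qquad\sum_{j\ge1}\frac{j^{j-1}}{j!}z^j=\zeta,\qquad\text{where }z=\zeta e^{-\zeta},\ 0<\zeta<1.\tag{6}$$

∎

### B.3 Proof of Proposition 3.2

Condition on $\sigma$. By Proposition 3.1 we may assume that it has $bn+o(n)$ non-true vertices, and that its undefined set $U$ has a fixed size $j$. The out-neighbourhoods remain independent, with the following laws.

- A false vertex has arcs only to true vertices, each independently with probability $p$.
- A true vertex is conditioned on having a false out-neighbour.
- An undefined vertex is conditioned on having an undefined out-neighbour and no false one.

*The size of $D$.* Let $\sigma'$ be another labelling that is false on $N$. Let $n_{\alpha\beta}$ count the vertices outside $N$ with value $\alpha$ in $\sigma$ and $\beta$ in $\sigma'$. Put $d=n_{\mathbf{tf}}+n_{\mathbf{tu}}$. The equations of $\sigma'$ at the vertices of $N$ hold with probability $q^{kd}\le e^{-c\kappa d}$.

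For $v\notin N$, the law of $\Psi(\sigma')(v)$ depends only on $\sigma(v)$ and the array $(n_{\alpha\beta})$. The expected number of stable $\sigma'$ with a given array is therefore

$$q^{kd}\,M_{\mathbf f}\,M_{\mathbf u}\,M_{\mathbf t},$$

where $M_\alpha\le1$ is the multinomial probability of $(n_{\alpha\mathbf f},n_{\alpha\mathbf u},n_{\alpha\mathbf t})$ under the law for $\sigma(v)=\alpha$.

For $\alpha=\mathbf f$, this law depends only on $n_{\mathbf{tf}}$ and $n_{\mathbf{tu}}$, and it gives a non-false value with probability at most $pd$. Hence summing $M_{\mathbf f}$ over $(n_{\mathbf{fu}},n_{\mathbf{ft}})$ gives $1$, and summing $(n_{\mathbf{fu}}+n_{\mathbf{ft}})M_{\mathbf f}$ gives at most $cd$.

Given $d$, there are at most $(d+1)(j+1)^2$ choices for the other two rows of the array. Writing $\operatorname{dist}$ for Hamming distance, we obtain

$$\mathbb E^*\Big[\sum_{\sigma'\text{ stable}}\operatorname{dist}(\sigma,\sigma')\,\Big|\,\sigma\Big]\le(j+1)^2\sum_{d\ge0}(d+1)(j+d+cd)\,e^{-c\kappa d}=O(1).$$

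The size of $D$ is at most $j$ plus the sum inside the expectation. So it is bounded in probability.

*Dense sets.* Whp each vertex of $U$ has exactly one out-neighbour in $U$. Condition on these arcs. If a set $S$ is dense, then so is $S\cup U$. Writing $s=|S\setminus U|$, the set $S\cup U$ then spans at least $s+1$ arcs that do not lie inside $U$.

Any $s+1$ specified arcs of this kind are all present with probability $O(n^{-s-1})$, because the event imposed on a true vertex has probability bounded away from zero. For $s\le L$ there are $O(n^s)$ choices of the vertices and arcs. The total probability is $O(1/n)$. ∎

### B.4 Proof of Lemma 3.1

Every $v\in D$ has an out-neighbour in $D$ and none that is false in $\mu$. Otherwise all stable labellings would give $v$ the same value in $\{\mathbf t,\mathbf f\}$. Since $D$ is not dense, $v$ has exactly one out-neighbour $\varphi(v)$ in $D$. In particular $\Psi(\mu)(v)=\mathbf u$.

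Now let $v\notin D$. It has at most one out-neighbour in $D$, since $D\cup\{v\}$ is not dense. If it has none, or if it has an out-neighbour that is false in $\mu$, then $\Psi(\mu)(v)=\mu(v)$. In the remaining case it has one out-neighbour $w\in D$, and all its others are true in $\mu$. Then $\sigma(v)=\neg\sigma(w)$ for every stable $\sigma$, which contradicts $v\notin D$ and $w\in D$.

Thus $\Psi(\mu)=\mu$. As $\mu$ is false on $N$, it is stable, and by definition it lies below all stable labellings.

By monotonicity, every $\sigma\sqsupseteq\mu$ satisfies the equations outside $D$. It is therefore stable iff $\sigma(v)=\neg\sigma(\varphi(v))$ on $D$. These equations split over the components of $\varphi$, and the sign is multiplicative over components.

A component with an odd cycle must be undefined, and contributes $1$. A component with an even cycle has two total solutions and one undefined solution, and contributes $1+1-1=1$. ∎

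### B.5 Proof of Theorem 3.1

We first compute the mean sign of a uniformly random map on $j\ge1$ points. Fix the set of cyclic points and the map outside that set. The restriction to the cyclic points is then an arbitrary permutation, and our sign is its usual sign. These signs cancel unless there is exactly one cyclic point. By Cayley's formula there are $j^{j-1}$ such maps, so the mean sign is $1/j$.

Given a planted $\sigma$ with $j$ undefined vertices, the arcs among these vertices form a map whp, and this map is uniform. Proposition 3.1 and (6) give

$$\mathbb E^*\operatorname{sgn}\sigma\longrightarrow(1-\zeta)(1+\zeta).$$

Let $\mathcal E$ be the event that $G$ satisfies the hypothesis of Lemma 3.1. By Proposition 3.2, $\Pr^*(\mathcal E)\to1$. By Lemma 3.1,

$$\Pr(\mathcal E)=\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_{\sigma\text{ stable}}\operatorname{sgn}\sigma\Big]=\mathbb EZ\cdot\mathbb E^*[\mathbf 1_{\mathcal E}\operatorname{sgn}\sigma]=(1-\zeta^2+o(1))\,\mathbb EZ.$$

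On the other hand,

$$\Pr[\text{consistent and not }\mathcal E]\le\mathbb E[Z\,\mathbf 1_{\text{not }\mathcal E}]=o(\mathbb EZ).$$

This proves (3), and shows that $\mathcal E$ holds whp given consistency.

For every event $\mathcal A$ determined by $G$, equation (3) also gives

$$\Pr[\mathcal A\mid\text{consistent}]\le\frac{\mathbb E[Z\,\mathbf 1_{\mathcal A}]}{\Pr[\text{consistent}]}=O(\Pr{}^*(\mathcal A)).\tag{7}$$

Hence $|D|$ remains bounded in probability given consistency. ∎

### B.6 Proof of Lemma 4.1

Every stable $\sigma$ is a fixpoint of $\Psi_1$ and of $\Psi_2$, so $\tau_i\sqsubseteq\sigma$. Also $\Psi_1(\tau_2)\sqsubseteq\tau_2$: the two agree outside $W$, and on $W$ we use $\Psi_1(\tau_2)\sqsubseteq\sigma$. Thus $\tau_1\sqsubseteq\tau_2\sqsubseteq\sigma$.

The iterates $(X,Y)$ of each phase increase. Indeed, members of $X$ are entailed by $\mathsf{OB}_X$, and members of $Y$ have no support.

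*The iterates stay below $\tau_i$.* Suppose that $(X,Y)$ is contained in the partition of $\tau_i$. No fact is unfounded: its complement is not entailed, and either the fact itself or the empty set is a support.

Let $v\notin N$ with $\mathbf K a_v\notin Y$, and suppose that some rule for $a_v$ has its body atom outside $X$. This rule alone is a support of $a_v$, unless $\mathbf K a_v\in X$, in which case the empty set is one. Also $\mathsf{OB}_X\not\models\neg a_v$. So $\mathbf K a_v$ is not unfounded.

A newly false vertex therefore lies in $N$ or has only true out-neighbours. A newly true vertex has a false out-neighbour or, in Phase 2, lies in $W$. These values agree with every stable labelling, so they do not conflict with the values prescribed on $N$ and $W$. Hence they are the values of $\tau_i$.

*The fixpoint reaches $\tau_i$.* At the fixpoint, $X$ contains the facts. So $Y$ contains $\mathbf K a_v$ for all $v\in N$, and is nonempty. It follows that the heads of every support are jointly satisfiable with $\mathsf{OB}_X$.

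Suppose that all out-neighbours of $v$ are true. Then $v$ is false in every stable labelling, so $\mathbf K a_v\notin X$. Every support of $a_v$ thus contains a rule for $a_v$, whose body atom is in $X$. So $v$ is false at the fixpoint. Any vertex with a false out-neighbour is true there.

The fixpoint is therefore closed under $\Psi_1$ and contains $\tau_1$. In Phase 2 it consequently contains $T_\omega$, and unit propagation makes the rest of $W$ true. It is then closed under $\Psi_2$ and contains $\tau_2$.

Finally, a stable $\tau_i$ is the least stable labelling. If $\tau_1$ is stable, then $\tau_2=\tau_1$. ∎

### B.7 Proof of Theorem 4.1

At most one stable labelling equals $\tau_i$. By Lemma 4.1 and (3),

$$P_i(n)=\frac{\mathbb EZ\cdot\Pr^*[\sigma=\tau_i]}{\Pr[\text{consistent}]}=\frac{\Pr^*[\sigma=\tau_i]}{1-\zeta^2}+o(1).\tag{8}$$

By (7), it suffices to prove the assertions about $U_i$ under $\Pr^*$. Condition on $\sigma$ as in B.3, let $f=bn+o(n)$ be its number of false vertices, and write $r=r_i$.

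*Step 1: the undecided vertices.* Let $A$ be the set of false vertices outside $N$. Let $B$ be the set of true vertices if $i=1$, and the set of true vertices outside $W$ if $i=2$.

Each true vertex avoids $W$ independently with probability $q^k\to e^{-c\kappa}$. Since $W$ depends only on arcs leaving $N$, we may also condition on $W$. Thus we may assume that

$$|A|=(m+o(1))\frac nc,\qquad\frac{|B|}{q^{-f}-1}=(r+o(1))\frac nc.\tag{9}$$

Starting from $A_0=A$, define decreasing sequences by

$$B_t=\{v\in B:\text{all false out-neighbours of }v\text{ lie in }A_t\},$$
$$A_{t+1}=\{v\in A:v\text{ has an out-neighbour in }B_t\}.$$

This performs the inferences of $\Psi_i$ on true and false vertices alternately. Hence $U_i$ consists of $A_\infty$, $B_\infty$ and the $j$ vertices undefined in $\sigma$.

*Step 2: independent thresholds.* For $v\in B$, all false out-neighbours lie in a given $a$-element subset of $A$ with probability

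$$\beta(a)=\frac{q^{-a}-1}{q^{-f}-1}.$$

For $v\in A$, some out-neighbour lies in a given $y$-element subset of $B$ with probability $\alpha(y)=1-q^y$.

Give the vertices independent uniform numbers $\omega_v\in[0,1]$, and consider the process with $A_0=A$ and

$$B_t=\{v\in B:\omega_v\le\beta(|A_t|)\},\qquad A_{t+1}=\{v\in A:\omega_v\le\alpha(|B_t|)\}.$$

It has the same law as the process of Step 1. To see this, prescribe the two decreasing sequences of sets. In either process, the probability of following them is a product over vertices. For each vertex, the tests at successive times are nested events, and their probabilities agree in the two processes. So the factors agree.

Put

$$C_B(a)=|\{v\in B:\omega_v\le\beta(a)\}|,\qquad C_A(y)=|\{v\in A:\omega_v\le\alpha(y)\}|,\qquad H=C_A\circ C_B.$$

The function $H$ is monotone and is iterated downwards from $|A|$. Therefore

$$|A_\infty|=\max\{a\le|A|:H(a)\ge a\},\qquad|B_\infty|=C_B(|A_\infty|).\tag{10}$$

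By (9) and the Glivenko–Cantelli theorem, with $s=ca/n$,

$$\frac cn\,C_B(a)=r(e^s-1)+o(1),\qquad\frac cn\,H(a)=m\,g_r(s)+o(1),\tag{11}$$

in probability and uniformly in $a\le|A|$.

*Step 3: the case $\Lambda_i>1$.* The sign of $g_r''(s)$ is that of $1-re^s$. So $m\,g_r(s)-s$ is convex on a possibly empty initial interval and strictly concave after it. It vanishes at $0$, is positive somewhere, and is negative for $s\ge m$.

Its first zero after a positive value cannot lie in the convex part. By concavity, that zero is the last one, namely $s_i<m$. The function is positive just before $s_i$ and negative after it.

Now (10) and (11) give $c|A_\infty|/n\to s_i$ and $c|B_\infty|/n\to r(e^{s_i}-1)$. Together with (8), this proves (b).

*Step 4: the case $\Lambda_i<1$.* By (11), $|A_\infty|\le\varepsilon n$ whp for each $\varepsilon>0$. Also $mr\le\Lambda_i<1$, since $g_r'(0)=r$.

Choose $m'>m$ and $r'>r$ with $m'r'<1$. For small $\varepsilon$ and large $n$, we have $|A|\alpha(y)\le m'y$ for all $y$, and $|B|\beta(a)\le r'a$ for $a\le\varepsilon n$. The counts $C_A$ and $C_B$ are independent and binomial, so for $\theta>0$,

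$$\mathbb E\,e^{\theta H(a)}\le\exp\Big(r'a\big(e^{m'(e^\theta-1)}-1\big)\Big).$$

Taking $\theta$ small gives $\Pr[H(a)\ge a]\le e^{-\delta a}$ for all $a\le\varepsilon n$, with a constant $\delta>0$. By (10), $|A_\infty|$ and $|B_\infty|$ are bounded in probability.

On any fixed range of arguments, $C_B$ and $C_A$ converge to independent Poisson processes of rates $r$ and $m$. Hence $H$ converges there to a random walk $(S_a)$ with independent, identically distributed, nonnegative integer steps of mean $mr$. For any such walk, the ballot theorem [14] states that

$$\Pr[S_a<a\text{ for }1\le a\le L]=\mathbb E\max\{0,\,1-S_L/L\}.$$

By the law of large numbers, this tends to $1-mr$ as $L\to\infty$.

By (10), $\sigma=\tau_i$ iff $H(a)<a$ for all $1\le a\le|A|$. Since $|A_\infty|$ is bounded in probability, we conclude that $\Pr^*[\sigma=\tau_i]\to1-mr$. Equation (8) gives the limit in (a), which is positive.

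It remains to check that the limit is below $1$. From $\zeta e^{-\zeta}<me^{-m}$ and $\zeta<1$ we get $\zeta<m<\rho$. By (2), $r_2=me^{m-\rho}$. Therefore

$$\zeta^2=m^2e^{2\zeta-2\rho}<m^2e^{m-\rho}=mr_2<mr_1.$$

∎

### B.8 Proof of Corollary 4.1

Let $\gamma(r)=\sup_{s>0}g_r(s)/s$. The ratio extends continuously to $s=0$ with value $r$, and it tends to $0$ as $s\to\infty$. So the supremum is attained, and $\gamma$ is strictly increasing. It is continuous because $g_{tr}\le t\,g_r$ for $t\ge1$. By the sign of $g_r''$, we have $\gamma(r)=r$ for $r\ge1$, and $r<\gamma(r)<1$ for $r<1$.

For fixed $c$, the number $x$ increases continuously with $\kappa$, while $m$, $r_1$ and $r_2$ decrease. Thus each $\Lambda_i=m\gamma(r_i)$ is continuous and strictly decreasing in $\kappa$, and $\Lambda_2<\Lambda_1$.

If $c\le e$, then $m<\rho<\lambda\le1$, so $\Lambda_1<1$.

If $c>e$, both $\Lambda_i$ tend to $\lambda^2>1$ as $\kappa\to0$, and to $0$ as $\kappa\to1$. Each therefore equals $1$ at a unique $\kappa_i$, and $\kappa_2<\kappa_1$. The table follows from Theorem 4.1.

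At $\kappa_1$ we must have $\rho>1$, since $m<\rho$. Hence $m\rho=\Lambda_1=1$, so the limit of $P_1$ tends to zero as $\kappa\downarrow\kappa_1$. Substituting $m=1/\rho$ in (2) gives $x=\rho+2\ln\rho$ and the stated formula, with $y=\rho$.

At $\kappa_2$ we must have $r_2<1$, since $r_2=me^{m-\rho}<m$. Hence $mr_2<m\gamma(r_2)=1$. The limit of $P_2$ thus stays bounded away from zero as $\kappa\downarrow\kappa_2$, and it is zero below $\kappa_2$. ∎

### B.9 Proof of Proposition 4.1

Each of the three inferences preserves the property of lying below every stable labelling. So the closure $\tau$ has this property, and it suffices to show that $\tau$ is stable.

Let $U\subseteq U_2$ be its undefined set. By Theorem 4.1(a), Proposition 3.2 and (7), whp no set of at most $|U|+1$ vertices is dense.

Since $\tau$ is closed under $\Psi$, every vertex of $U$ satisfies its equation and has an out-neighbour in $U$. Every false vertex satisfies its equation by (B1).

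Suppose that a true vertex $v$ has no false out-neighbour. It has an out-neighbour in $U$, because $\tau$ extends to a stable labelling. By (B2) it has at least two. Then $U\cup\{v\}$ is dense, a contradiction. Hence $\tau$ is stable. ∎
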